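# REDUCED METHODS OF CONJUGATE DIRECTIONS AND THE LEAST NUMBER OF LINEAR MINIMIZATIONS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $A$ be a symmetric positive definite $n$ by $n$ matrix and let

$$f(x)=(Ax,x)-2(b,x)+\text{const}. \tag{1}$$

The nongradient methods of Powell [1] and Sloboda [2] reach the minimum point of (1) by finitely many *linear minimizations*, i.e. exact minimizations along lines. Sloboda's method uses $n(n+1)/2$ of them. For a band matrix it has a reduced form, which uses one linear minimization for each independent entry of $A$. We ask for which structures of $A$ this count can be reached by any method, and how many minimizations the other structures need.

Let $S$ be a known linear space of symmetric matrices which contains a positive definite matrix. A *method* is a deterministic rule which chooses lines one after another and is told the minimum point of $f$ on each. It receives no other information, and arithmetic is exact and free. Let $N(S)$ be the least number of linear minimizations with which some method finds $A^{-1}b$ for all positive definite $A\in S$ and all $b$.

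For a graph $G$ with $n$ vertices and $m$ edges, let $S_G$ consist of the symmetric matrices with $a_{ij}=0$ for distinct nonadjacent $i,j$. Thus $\dim S_G=n+m$. We write $N(G)=N(S_G)$ and prove the following.

1. Always $N(S)\ge\dim S$. Equality holds exactly for the *tree-like* spaces defined below, and then a reduced form of Sloboda's method attains it. In particular, **$N(G)=n+m$ if and only if $G$ is chordal**. These statements remain true if $A$ is known beforehand to lie in an arbitrarily small open subset of $S$.
2. The excess $N(G)-n-m$ is less than $n$, however large the fill-in of $G$ may be. It is at least $r-1$ if the positive semidefinite cone of $S_G$ has an extreme ray of rank $r$.
3. For a connected graph with $n\ge2$ vertices, $\beta$ blocks and no $K_4$ minor, $N(G)=3n-2-\beta$. For the $k$ by $l$ grid with $k,l\ge3$, $N(G)=4kl-k-l-4$.

The closest earlier lower bound known to us is due to Rabin [3], who counted the scalar products with rows needed to solve a dense linear system. Later bounds concern matrix–vector products [4, 5] or function values [6], and give orders of magnitude without reference to a sparsity pattern.

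Chordal graphs are known to be those which allow elimination without fill-in [7], and also those whose positive semidefinite cone has only extreme rays of rank one [8]. General spaces with the latter property were studied in [9] and classified in [10], using the linearly joined varieties of [11]. Our tree-like spaces correspond to linearly joined linear subspaces. They form a strictly smaller class, as the Hankel matrices will show.

## MATHEMATICAL DESCRIPTION OF THE REDUCED ALGORITHM

Let $v_1,\dots,v_n$ be a basis of $\mathbb R^n$, and put $x_0^{(0)}=0$, $x_0^{(k)}=v_k$. The algorithm of [2] is

$$p_i=x_{i-1}^{(i)}-x_{i-1}^{(i-1)},\qquad x_i^{(k)}=x_{i-1}^{(k)}+\alpha_{i-1}^{(k)}p_i,\qquad 1\le i\le k\le n, \tag{2}$$

where each coefficient is found by a linear minimization. By [2, Theorems 2 and 3], the $p_i$ are mutually conjugate and $x_n^{(n)}=x^*:=A^{-1}b$.

Induction gives $p_i-v_i\in\operatorname{span}(v_1,\dots,v_{i-1})$. With $u_i=Ap_i/(Ap_i,p_i)^{1/2}$ we therefore have

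$$A=\sum_i u_iu_i^T,\qquad u_i\perp v_1,\dots,v_{i-1},\qquad (u_i,v_i)\ne0. \tag{3}$$

The symmetric matrices for which the $p_i$ are conjugate are the linear combinations of the $u_iu_i^T$. Let $T(A)$ be the space of those combinations which belong to $S$.

A minimization along the line $y+\alpha v$ returns

$$\alpha=\frac{(b-Ay,v)}{(Av,v)}, \tag{4}$$

and so gives the homogeneous linear equation $(A(y+\alpha v)-b,v)=0$ for the pair $(A,b)$.

**Definition.** The *reduced algorithm* follows (2) and keeps the subspace $L\subset S\times\mathbb R^n$ of solutions of the equations obtained so far. If for some $\alpha$ the equation of the next minimization holds on all of $L$, this $\alpha$ is used and the minimization is omitted.

The value used is correct, because the true pair lies in $L$.

**Theorem 1.** *The reduced algorithm performs at most $\dim S+n-\dim T(A)$ linear minimizations.*

Proof. The affine hull $\Pi_i$ of $x_i^{(i)},\dots,x_i^{(n)}$ has dimension at most $n-i$, and $\Pi_i\subset\Pi_{i-1}$. Hence $\Pi_i=x^*+\operatorname{span}(p_{i+1},\dots,p_n)$. It follows that $(A'(x_i^{(k)}-x^*),p_i)=0$ for all $A'\in T(A)$. Thus $L$ always contains the pairs $(A',A'x^*)$, $A'\in T(A)$. Each minimization actually performed lowers $\dim L$ by one. ∎

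## THE LEAST NUMBER OF LINEAR MINIMIZATIONS

Let $\Omega$ be a nonempty open subset of $S$ consisting of positive definite matrices. Define $N(S,\Omega)$ like $N(S)$, with $A$ restricted to $\Omega$ and $b$ still arbitrary. We first show that $n$ of the minimizations can be charged to $b$, and that the remaining number of questions suffices to find conjugate directions for $A$.

Consider an open set $O$ in a finite-dimensional real space. Call a subspace $L$ *admissible* if it meets $O$. A *question* on $L$ is a subspace $Z\subset L$ of codimension two which is disjoint from $O$. Its *answers* are the hyperplanes $Z+\mathbb Rp$ of $L$, where $p\in L\cap O$.

Given a class $\mathcal C_0$ of admissible subspaces, let $\mathcal C_k$ consist of $\mathcal C_{k-1}$ and of those admissible subspaces which have a question with all answers in $\mathcal C_{k-1}$. We use this construction twice.

- The classes $\mathcal W_k$ arise for $O=\Omega\times\mathbb R^n$ in $S\times\mathbb R^n$. An admissible $L$ belongs to $\mathcal W_0$ if there is an $x$ with $b=Ax$ for all $(A,b)\in L$.
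- The classes $\mathcal D_k$ arise for $O=\Omega$ in $S$. An admissible $T$ belongs to $\mathcal D_0$ if it is *diagonalizable*, i.e. some basis of $\mathbb R^n$ is conjugate for all matrices of $T$.

A member of $\mathcal D_k$ has dimension at most $n+k$.

**Theorem 2.** *Let $N=N(S,\Omega)$. Then $N\ge n$ and $S\in\mathcal D_{N-n}$. Consequently $N\ge\dim S$, and every $A\in\Omega$ lies in a diagonalizable subspace of $S$ of dimension at least $\dim S+n-N$.*

Proof. On an admissible $L\subset S\times\mathbb R^n$, the numerator and denominator of (4) are either proportional or independent. In the first case the minimization gives no information. In the second case their common kernel is a question, whose answers correspond to the possible values of $\alpha$. A correct method can stop only in $\mathcal W_0$. Hence $S\times\mathbb R^n\in\mathcal W_N$.

*Passage to limits.* For a given $k$, call a question *good* if all its answers lie in $\mathcal W_{k-1}$. We show by induction that an admissible limit $L$ of spaces $L_j\in\mathcal W_k$ belongs to $\mathcal W_k$. Limits are taken in the Grassmannian.

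For $k=0$, choose $(A_j,b_j)\in L_j$ tending to a point of $L\cap O$. The points $A_j^{-1}b_j$ converge to some $x$, and $b=Ax$ on $L$.

For $k>0$, by induction and compactness we may assume that the $L_j$ have good questions $Z_j\to Z$. Since $O$ is open, $Z$ is disjoint from $O$. Every $p\in L\cap O$ is a limit of points $p_j\in L_j\cap O$, and so $Z+\mathbb Rp=\lim\,(Z_j+\mathbb Rp_j)\in\mathcal W_{k-1}$. This completes the induction. It also shows that a limit of good questions on a fixed $L$ is good.

The maps

$$(A,b)\mapsto(A,\lambda b+Ax),\qquad\lambda\ne0,\quad x\in\mathbb R^n, \tag{5}$$

preserve $O$ and $\mathcal W_0$, and hence every $\mathcal W_k$.

*The main induction.* Let $T\subset S$ be admissible. Let $w_1,\dots,w_j$ be linearly independent and conjugate for all matrices of $T$, with $\dim Tw_i=1$ for each $i$. Put $B=\{w_1,\dots,w_j\}^\perp$. We prove by induction on $k$ that

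$$T\times B\in\mathcal W_k\quad\Longrightarrow\quad k\ge\dim B\ \text{ and }\ T\in\mathcal D_{k-\dim B}. \tag{6}$$

If $B=0$, then $T\in\mathcal D_0$. Otherwise $T\times B\notin\mathcal W_0$, and we may assume that $T\times B$ has a good question $Z$.

Fix $A_0\in T\cap\Omega$ and put $K=A_0^{-1}B$. This is a complement of $\operatorname{span}(w_1,\dots,w_j)$. Since $Tw_i=\mathbb RA_0w_i$, we have $TK\subset B$. Thus the maps (5) with $x\in K$ preserve $T\times B$.

Apply (5) to $Z$ with $x=0$ and let $\lambda\to\infty$. The limit is a good question $Z_1\times Z_2$, where $Z_1=\{A:(A,0)\in Z\}$ and $Z_2$ is the projection of $Z$ to $B$. As $A_0\notin Z_1$, the codimension of $Z_1$ in $T$ is two or one.

If it is two, then $Z_2=B$. In this case $Z_1$ is a question on $T$, and each of its answers $T'$ satisfies $T'\times B\in\mathcal W_{k-1}$. The induction hypothesis gives (6).

If it is one, then $Z_2=B\cap w^\perp$ for some nonzero $w\in K$. There are two possibilities.

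(a) $Z_1w\ne0$. Since $(Aw,w_i)=0$ on $T$, there is an $x\in K$ for which $(Ax,w)$ does not vanish identically on $Z_1$. By (5), all the questions
$$\{(A,b)\in Z_1\times B:\ (b,w)=s(Ax,w)\},\qquad s\in\mathbb R,$$
are good. As $s\to\infty$ they tend to $\{A\in Z_1:(Ax,w)=0\}\times B$, and we are in the case of codimension two.

(b) $Z_1w=0$. Then $\dim Tw=1$, and we can take $w_{j+1}=w$. The answer through $(A_0,0)$ is $T\times Z_2\in\mathcal W_{k-1}$. Since $\dim Z_2=\dim B-1$, induction again gives (6).

Taking $T=S$ and $j=0$ proves the first assertion. The others follow by choosing at each step the answer which contains $A$. ∎

We turn to the case of equality. For a subspace $U\subset\mathbb R^n$, let $\operatorname{Sym}U$ be the space of symmetric matrices with range in $U$. For subspaces $U_\alpha$ placed at the vertices of a finite tree, put

$$\chi=\sum_\alpha\dim U_\alpha-\sum_{\text{edges }\alpha\beta}\dim(U_\alpha\cap U_\beta).$$

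Adding the subspaces one at a time along the tree shows that $\dim\sum U_\alpha\le\chi$.

**Definition.** The family is a *junction tree* if $\sum U_\alpha=\mathbb R^n$ and $\chi=n$. The $U_\alpha$ are its *members*. A space $S$ is *tree-like* if $S=\sum\operatorname{Sym}U_\alpha$ for some junction tree.

For an edge $e$ of the tree, let $W_e^+$ and $W_e^-$ be the sums of the members on its two sides.

**Lemma 1.** *Let $S$ be tree-like.*

(a) *If $e=\alpha\beta$, then $W_e^+\cap W_e^-=U_\alpha\cap U_\beta$.*

(b) *$(A\xi,\eta)=0$ for $A\in S$, $\xi\perp W_e^+$, $\eta\perp W_e^-$.*

(c) *If, for every edge at $\alpha$, a vector $x$ lies in the sum on the side of $\alpha$, then $x\in U_\alpha$.*

(d) *The following are equivalent: $xx^T\in S$; $x\in W_e^+\cup W_e^-$ for every $e$; $x\in\bigcup U_\alpha$.*

(e) *The junction tree can be chosen so that no member contains another.*

Proof. (a) Apply the inequality $\dim\sum U_\alpha\le\chi$ to both sides of $e$. It gives $\dim W_e^++\dim W_e^-\le n+\dim(U_\alpha\cap U_\beta)$, while $W_e^++W_e^-=\mathbb R^n$.

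(b) This holds on each $\operatorname{Sym}U_\alpha$.

(c) Write $x=x_\alpha+\sum x_e$, where $x_\alpha\in U_\alpha$, $e$ runs over the edges at $\alpha$, and $x_e$ lies in the sum on the far side of $e$. Then $x_e$ lies in both sums of $e$, and hence in $U_\alpha$.

(d) The first condition implies the second by (b). Given the second, direct each edge towards a side whose sum contains $x$, and apply (c) at a sink. The third condition clearly implies the first.

(e) If $U_\alpha\subset U_\beta$, then by (a) $U_\alpha$ lies in the next member on the path to $\beta$. Merging it into that member does not increase $\chi$. ∎

The first step of the next proof is an elementary version of a known fact: quadrics with linear syzygies define a map with linear fibres [12].

**Lemma 2.** *If a space $T$ of symmetric matrices has infinitely many tree-like hyperplanes, then $T$ is tree-like.*

Proof. Let $T_0$ be one of these hyperplanes, with a junction tree as in Lemma 1(e). Put
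$$X=\{x:xx^T\in T\},\qquad X_0=\{x:xx^T\in T_0\},\qquad P=\operatorname{span}(X\setminus X_0).$$
We have $X\ne X_0$, since the other tree-like hyperplanes are also spanned by matrices of rank one.

*Step 1: $\operatorname{Sym}P\subset T$.* Let $x,y\in X\setminus X_0$. Then $xx^T-\lambda yy^T\in T_0$ for some $\lambda\ne0$. For every edge $e$, Lemma 1(b) gives

$$(x,\xi)(x,\eta)=\lambda(y,\xi)(y,\eta)\qquad(\xi\perp W_e^+,\ \eta\perp W_e^-). \tag{7}$$

By Lemma 1(d), the right side is not identically zero for some edge $e_0$. Hence there is an $a\ne0$ with
$$g:=x-ay\in W_{e_0}^+,\qquad g':=x-(\lambda/a)y\in W_{e_0}^-.$$

We claim that both $g$ and $g'$ lie in $W_e^+\cup W_e^-$ for every other edge $e$. By the symmetry between $g$ and $g'$, we may assume that $e$ is on the plus side of $e_0$. Name the sides of $e$ so that $W_{e_0}^-\subset W_e^+$. Then $g'\in W_e^+$.

If $y\in W_e^+$, then also $g\in W_e^+$. Otherwise choose $\xi\perp W_e^+$ with $(y,\xi)\ne0$. Since $(x,\xi)=(\lambda/a)(y,\xi)$, relation (7) gives $(x,\eta)=a(y,\eta)$ for all $\eta\perp W_e^-$. Thus $g\in W_e^-$, and the claim is proved.

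By Lemma 1(d), $gg^T\in T_0$, and therefore $xy^T+yx^T\in T$. Consequently

$$T=T_0+\operatorname{Sym}P,\qquad X=X_0\cup P. \tag{8}$$

*Step 2: the choice of $T_0$.* A subspace contained in a finite union of subspaces lies in one of them. So by (8), $X$ has only finitely many maximal subspaces. A tree-like space is determined by its members. Hence we can choose $T_0$ so that one of its members, say $H$, is not a maximal subspace of $X$. No other member contains $H$, so (8) gives $H\subsetneq P$.

Let $\varphi$ be a linear form on $T$ with kernel $T_0$. Then $X_0\cap P$ is the zero set of the quadratic form $Q(x)=\varphi(xx^T)$ on $P$. Choose $h\in H$ lying in no other member.

Suppose that the differential of $Q$ vanishes at $h$. Then $hx^T+xh^T\in T_0$ for all $x\in P$. Let $e$ be an edge at $H$, with $H$ on its plus side. By Lemma 1(a), $h\notin W_e^-$. Lemma 1(b) gives $(x,\xi)(h,\eta)=0$ for $\xi\perp W_e^+$ and $\eta\perp W_e^-$, so $x\in W_e^+$. By Lemma 1(c) we obtain $P\subset H$, a contradiction.

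Thus near $h$ the zero set of $Q$ is a smooth hypersurface of $P$, and it coincides there with $H$. It follows that $H$ is a hyperplane of $P$ and that $Q$ is a product of two nonproportional linear forms. So $X_0\cap P=H\cup H'$, where $H'\ne H$ is a second hyperplane of $P$.

*Step 3: the new tree.* The space $H'$ lies in a member $U\ne H$. Let $U'$ be the neighbour of $H$ on the path to $U$. By Lemma 1(a),
$$H\cap H'\subset H\cap U\subset H\cap U'\subsetneq H.$$
The first space has codimension one in $H$, so the three intersections coincide. Replacing the edge $HU'$ by $HU$ therefore gives a tree with the same $\chi$.

Now replace the member $H$ by $P$. Its dimension grows by one. Its intersection with $U$ now contains $H'$ and so grows by at least one, and no other intersection decreases. Hence $\chi\le n$, and we have a junction tree. By (8), its space is $T$. ∎

**Theorem 3.** *For every $S$ and every $\Omega$ as above, the following are equivalent.*

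(i) *$N(S,\Omega)=\dim S$.*

(ii) *$S$ is tree-like.*

(iii) *For some basis $v_1,\dots,v_n$ depending only on $S$, the reduced algorithm performs at most $\dim S$ linear minimizations for all positive definite $A\in S$ and all $b$.*

Proof. (i)⇒(ii). By Theorem 2, it suffices to show that every $T\in\mathcal D_k$ of dimension $n+k$ is tree-like. For $k=0$, $T$ is spanned by matrices $u_iu_i^T$, where $u_1,\dots,u_n$ is a basis. Any tree on the lines $\mathbb Ru_i$ is then a junction tree.

For $k>0$ we have $T\notin\mathcal D_{k-1}$, so $T$ has a question with all answers in $\mathcal D_{k-1}$. These answers are tree-like by induction. They cover the open subset $T\cap\Omega$ of $T$, so there are infinitely many of them, and Lemma 2 applies.

(ii)⇒(iii). Number the members so that each $U_j$, $j>1$, is adjacent to an earlier one. Put $W_0=0$ and $W_j=U_1+\dots+U_j$. By Lemma 1(a), $W_{j-1}\cap U_j$ lies in an earlier member. Downward induction on $j$ gives

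$$S\cap\operatorname{Sym}W_j=\sum_{l\le j}\operatorname{Sym}U_l. \tag{9}$$

Indeed, if a sum on the right has range in $W_{j-1}$, then its last term has range in $W_{j-1}\cap U_j$ and can be absorbed into an earlier term.

Refine the $W_j$ to a chain $F_0\subset\dots\subset F_n$ with $\dim F_i=i$. Choose the basis so that $\{v_1,\dots,v_i\}^\perp=F_{n-i}$. In the notation of (3), let $A_i=\sum_{l\ge i}u_lu_l^T$. Its range lies in $F_{n-i+1}$.

Suppose that $A_i\in S$, which is true for $i=1$. Choose $j$ with $W_{j-1}\subset F_{n-i}\subset F_{n-i+1}\subset W_j$. Since $v_i\perp W_{j-1}$, relation (9) gives
$$(u_i,v_i)u_i=A_iv_i\in U_j.$$
Hence $u_iu_i^T\in S$ and $A_{i+1}\in S$. Thus $\dim T(A)=n$, and Theorem 1 gives (iii).

(iii)⇒(i) follows from Theorem 2. ∎

**Theorem 4.** *For every graph $G$ and every $\Omega$ as above, $N(S_G,\Omega)\ge n+m$, with equality if and only if $G$ is chordal.*

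Proof. We have $xx^T\in S_G$ exactly when $x$ is supported on a clique. By Lemma 1(d) and (e), $S_G$ is therefore tree-like exactly when the coordinate subspaces of the maximal cliques can be arranged in a junction tree.

For any tree on these cliques, a vertex of $G$ contributes to $\chi$ the number of components of the forest formed by the cliques containing it. So $\chi=n$ means that all these forests are connected. A tree with this property exists if and only if $G$ is chordal [13]. ∎

Band patterns are chordal. Hence no method needs fewer linear minimizations than the band algorithm of [2, Theorem 5].

## PATTERNS WHICH ARE NOT CHORDAL

From now on, all positive definite matrices of $S$ are allowed. For a positive semidefinite $C\in S$, put
$$F(C)=\{A\in S:\ A\ker C=0\}.$$

**Theorem 5.** *For every positive semidefinite $C\in S$,*
$$N(S)\ge\dim S+\operatorname{rank}C-\dim F(C).$$

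Proof. Let $r=\operatorname{rank}C$. Take positive definite $A_j\in S$ tending to $C$. By Theorem 2, $A_j$ lies in a diagonalizable $T_j\subset S$ of dimension at least $\dim S+n-N(S)$. Write $A_j=\sum_{i=1}^n u_{ij}u_{ij}^T$, where $T_j$ lies in the span of the $n$ terms.

The vectors $u_{ij}$ are bounded, so we may assume that $u_{ij}\to\bar u_i$. Then $C=\sum\bar u_i\bar u_i^T$. After renumbering, $\bar u_1,\dots,\bar u_r$ is a basis of the range of $C$. Hence $V_j=\operatorname{span}(u_{1j},\dots,u_{rj})$ tends to this range.

The elements of $T_j$ whose last $n-r$ coefficients vanish lie in $S\cap\operatorname{Sym}V_j$. They form a space of dimension at least $\dim S+r-N(S)$. A subsequence of these spaces converges to a subspace of $F(C)$. ∎

Let $\operatorname{ord}G$ be the largest rank of an extreme ray of the positive semidefinite cone of $S_G$. Let $\operatorname{fill}G$ be the least number of edges whose addition makes $G$ chordal, and let $\omega$ be the size of a largest clique.

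**Theorem 6.** *If $G$ is not complete, then*
$$\operatorname{ord}G-1\ \le\ N(G)-n-m\ \le\ \min(\operatorname{fill}G,\ n-\omega-1).$$

Proof. If $A\in F(C)$, then $C\pm\varepsilon A$ is positive semidefinite for small $\varepsilon$. So $F(C)=\mathbb RC$ when $C$ spans an extreme ray, and Theorem 5 gives the lower bound.

The bound by $\operatorname{fill}G$ is Theorem 4 applied to a chordal graph containing $G$.

Finally, number a largest clique last and take the coordinate basis. By (3), $T(A)$ contains $A$ and the last $\omega$ matrices $u_iu_i^T$. These are linearly independent because $\omega<n$. Now apply Theorem 1. ∎

**Remark.** The inequality $\operatorname{ord}G\le\operatorname{fill}G+1$ is known; see [14]. Theorem 6 places the excess of linear minimizations between its two sides.

To apply Theorem 5, let $C\in S_G$ be positive semidefinite of rank $n-d$. Let $z_1,\dots,z_n\in\mathbb R^d$ be the rows of a matrix whose columns form a basis of $\ker C$.

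**Lemma 3.** *Let $J$ be a set of edges. Suppose that the vertices are ordered so that, for each $i$, the vector $z_i$ and the vectors $z_j$ with $j>i$, $ij\in J$, are linearly independent. Then $\dim F(C)\le m-|J|$ and $N(G)\ge2n+|J|-d$.*

Proof. A matrix $A\in F(C)$ satisfies $\sum_ja_{ij}z_j=0$ for each $i$. If $A$ vanishes on the edges outside $J$, these relations show successively that all its rows vanish. This proves the first bound, and Theorem 5 gives the second. ∎

We use the following theorem of Lovász, Saks and Schrijver [15]. If $G$ is $d$-connected, its vertices can be represented by vectors in $\mathbb R^{n-d}$ so that nonadjacent vertices have orthogonal vectors and any $n-d$ of the vectors are linearly independent.

Their Gram matrix $C\in S_G$ has rank $n-d$ and a positive diagonal. A nonzero vector of its kernel has fewer than $d$ zero components, so any $d$ of the $z_i$ are linearly independent. We call such a matrix *$d$-general*.

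**Theorem 7.** *Let $G$ be connected, $n\ge2$, and let $\beta$ be the number of its blocks, bridges included. Then $N(G)\ge3n-2-\beta$. Equality holds if $G$ has no $K_4$ minor.*

Proof. Take a $2$-general matrix on each $2$-connected block and the zero matrix on each bridge. Extend them by zeros, and let $C$ be their sum. A vector lies in $\ker C$ exactly when its restriction to every block lies in the kernel of that block's matrix.

Such a restriction is determined by its values at any two vertices of the block, and these values are arbitrary. Start from any block and attach the others one by one at cut vertices. Each attached block adds one free parameter. Thus $d=\beta+1$, and $z_i,z_j$ are linearly independent for every edge $ij$.

Let $J$ be a spanning tree, ordered so that each vertex has at most one later neighbour in $J$. Lemma 3 gives $N(G)\ge2n+(n-1)-(\beta+1)$.

A graph on $\nu\ge2$ vertices without a $K_4$ minor is a spanning subgraph of a chordal graph with $2\nu-3$ edges [16, Section 7.3]. Completing every block in this way gives a chordal graph with $2(n-1)-\beta$ edges. Theorem 4 now gives the upper bound. ∎

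**Theorem 8.** *For the grid with $k$ rows and $l$ columns of vertices, $k,l\ge3$,*
$$N(G)=2n+m-4=4kl-k-l-4.$$

Proof. *Upper bound.* Number a corner first, and the other three vertices of its cell last. Let $i,j$ be the neighbours of this corner, and take the coordinate basis. The vector $u_1$ is proportional to the first column of $A$. By (3), the five linearly independent matrices
$$A,\quad u_1u_1^T,\quad u_{n-2}u_{n-2}^T,\quad u_{n-1}u_{n-1}^T,\quad u_nu_n^T$$
have the pattern of $G$ with the edge $ij$ added. Hence $\dim T(A)\ge4$, and Theorem 1 applies.

*Lower bound.* Form $G'$ by deleting each corner and joining its two neighbours. The boundary vertices of $G'$ have degree three and form a cycle.

The graph $G'$ is $3$-connected. If two boundary vertices are removed, the interior stays connected and each remaining boundary vertex has an interior neighbour. If at most one of two removed vertices is on the boundary, the rest of the boundary stays connected. Each remaining interior vertex then keeps one of its four disjoint straight paths to the boundary.

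Let $C'$ be $3$-general for $G'$. In the ordering by rows, the first vertex has three later neighbours and every other vertex has at most two. Lemma 3, with one edge at the first vertex left out of $J$, gives $F(C')=\mathbb RC'$.

The row of $C'$ at a boundary vertex is a nontrivial relation among four vectors $z_i$, any three of which are independent. Hence $c'_{ij}\ne0$ on each of the four new edges.

For a corner $s$ with neighbours $i,j$, let $w_s$ have the components $1,\,1,\,-c'_{ij}$ at $s,i,j$ and zeros elsewhere. Extend $C'$ by zeros and put
$$C=C'+\sum_s w_sw_s^T.$$
The entries on the new edges cancel, so $C\in S_G$. This matrix is positive semidefinite. Its kernel consists of the kernel vectors of the original $C'$, extended to the corners by the equations $(w_s,x)=0$. Thus $\operatorname{rank}C=n-3$.

Let $A\in F(C)$. Since $z_i,z_j$ are independent, the row of $A$ at the corner $s$ equals $t_sw_s^T$ for some $t_s$. The matrix $A-\sum t_sw_sw_s^T$ has zero corner rows and belongs to $F(C')$, so it equals $tC'$ for some $t$. Comparing the entries on the new edges gives $t_s=t$ for all $s$. Hence $F(C)=\mathbb RC$, and Theorem 5 gives $N(G)\ge n+m+(n-3)-1$. ∎

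The table compares some of these values with the number of linear minimizations in the band algorithm of [2]. For that algorithm the cycle is renumbered as a 5-diagonal pattern, and the grid is numbered by rows.

| pattern | $\dim S$ | least number $N$ | band algorithm |
|---|---|---|---|
| 3-diagonal | $2n-1$ | $2n-1$ | $2n-1$ |
| 5-diagonal, $n\ge3$ | $3n-3$ | $3n-3$ | $3n-3$ |
| periodic 3-diagonal, $n\ge3$ | $2n$ | $3n-3$ | $3n-3$ |
| $k$ by $k$ grid, $k\ge3$ | $3k^2-2k$ | $4k^2-2k-4$ | $k(k+1)(2k-1)/2$ |

## EXAMPLE

Let $S$ be the space of Hankel matrices of order $n\ge3$, so that $\dim S=2n-1$. Every positive semidefinite Hankel matrix is a sum of positive semidefinite Hankel matrices of rank one (see [9]). Hence $\dim F(C)\ge\operatorname{rank}C$, and Theorem 5 gives nothing beyond $N(S)\ge2n-1$.

However, the vectors $x$ with $xx^T\in S$ are the multiples of $(s^{n-1},s^{n-2}t,\dots,t^{n-1})^T$. They do not form a finite union of subspaces. By Lemma 1(d) and Theorem 3, $N(S,\Omega)\ge2n$ for every $\Omega$.

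For $n=3$, knowing that $a_{13}=a_{22}$ therefore saves none of the six minimizations in (2), whereas knowing that $a_{13}=0$ saves one.

## APPLICATIONS

a) *Optimal control.* Let the variables be controls $y_0,\dots,y_{M-1}\in\mathbb R^r$. Let the states satisfy a known linear recurrence $\zeta_{t+1}=P_t\zeta_t+R_ty_t$, $\zeta_0=0$. Suppose that the cost is strictly convex and is a sum of unknown quadratic polynomials in $(\zeta_t,y_t)$. Its matrix is in general dense.

Let $U_t$ be spanned by the components of $\zeta_t$ and $y_t$, viewed as linear forms in the controls. Let $s_t$ be the dimension of the space of states reachable at time $t$. Then $\dim U_t=r+s_t$ and $\dim(U_{t-1}\cap U_t)=s_t$, so the $U_t$ form a junction tree on a path. By Theorem 3, the least number of linear minimizations is
$$\dim\sum_t\operatorname{Sym}U_t=\sum_{t=0}^{M-1}\Big(\frac{r(r+1)}2+rs_t\Big).$$

b) *Functions of a quadratic form.* All the results hold for $\psi(f(x))$ with an unknown strictly increasing $\psi$, since the minimum points on lines are unchanged.

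For a general graph we have only the bounds of Theorems 5 to 7. We do not know a formula for $N(G)$, or whether the reduced algorithm with the best ordering of the vertices is optimal for every $G$.

## Summary

A strictly convex quadratic function has its matrix in a known linear space $S$ and an arbitrary linear term. A deterministic method which uses only exact linear minimizations needs at least $\dim S$ of them in the worst case. The spaces for which this number suffices are classified, and for them a reduced form of Sloboda's method is optimal. Among sparsity patterns they are exactly the chordal ones. The least number is also determined for connected graphs without a $K_4$ minor and for rectangular grids.
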